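# The Rate–Distortion Function of Distributed Compressed Sensing When the Encoders Know the Sensing Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sensors take noisy Gaussian measurements of a $K$-sparse signal of length $N$ and encode them separately. We determine the least distortion attainable at every sum rate, over all encoders and decoders, when every terminal knows all the matrices. The result holds for independent matrices and $K\to\infty$ with $K=N^{o(1)}$, under a monotonicity condition that Gaussian amplitudes satisfy up to a signal-to-noise ratio of 13.6 dB. The function is explicit and has a plateau: recovering coefficients that no sensor can detect alone requires a jump in rate. The converse rests on a soft covering theorem that holds simultaneously for all distributed encoders, including those designed after the matrices are drawn. This theorem also gives the optimal relaying strategy for the Gaussian diamond and primitive relay channels with an i.i.d. Gaussian codebook: a relay that cannot decode gains nothing from knowing the codebook.

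## I. Introduction

Sensors that observe the same event must describe it to a fusion center with few bits and without talking to each other. When the event has a sparse representation, each sensor can acquire it by compressed sensing (CS). The basic question is then how many bits the sensors must send for a given reconstruction error.

For one sensor, [3] studied the cost of quantizing random measurements, [4] bounded the rate–distortion (RD) function, and [5] analyzed estimation followed by compression. Distributed CS (DCS) was introduced in [2], where the resource is the number of measurements. Quantizers for DCS were designed in [6], [7]. Communication lower bounds for distributed sparse estimation appear in [8], but they do not identify constants.

Coluccia, Roumy and Magli [1] asked for the best RD performance of any DCS scheme. They proved that the measurements converge to an i.i.d. Gaussian sequence and then applied Gaussian source coding formulas. Their limit concerns finitely many samples and averages over the matrix. It therefore does not constrain a code that uses the realization of the matrix, and such a code can do much better, for example by recovering the large coefficients and sending their positions. The difficult part is what a sensor can do with the coefficients it cannot recover.

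The same difficulty arises for relay channels, because the columns of the matrix form a random codebook [15]. The optimal rate is known for *oblivious* relays, which are denied the codebook [11], [12]. Wu and Xie [13] asked whether knowing the codebook helps a relay that cannot decode, and showed that it does not help for lossless compression. Optimizing over all processing for a fixed random ensemble was carried out for interference networks in [14], where only the decoders are free. The recent preprint [16] on relay capacity concerns a single relay, and we do not rely on it.

We make three contributions. First, we prove a soft covering theorem that is uniform over all distributed encoders. It answers the question of [13] for arbitrary relay functions and any number of Gaussian relays. Second, we show that below an explicit threshold the outputs of *arbitrary* distributed quantizers of CS measurements have the same joint law as if the measurements were white noise. This is an operational form of the Gaussian model of [1]. Third, we obtain the exact RD function of DCS for a common sparse signal. To our knowledge, matching bounds over all encoders were not previously available for this problem.

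Section II collects the results we use. Section III treats one codebook, and Section IV treats sparse signals. Section V evaluates an example, and Section VI lists what remains open. Complete proofs are in the appendices.

## II. Background

### A. Notation and definitions

Logarithms are natural. For vectors, $\|\cdot\|$ is the Euclidean norm. For laws, $\|P-Q\|$ is the total variation distance. The information density is $i(x;u)=\log\frac{dP_{U|X=x}}{dP_U}(u)$. The symbols $Z,Z_j$ denote independent standard Gaussian vectors. The number $J$ of sensors is fixed. "With high probability" (w.h.p.) means with probability tending to one. A quantity is *negligible* if it is $O(N^{-c})$ for some constant $c>0$.

### B. Distributed coding of Gaussian sources

Let $X\sim\mathcal N(0,I_M)$ and $U_j=f_j(X+\sigma_jZ_j)$, where $f_j$ has finite range. Put $r_j=H(U_j|X)/M$. For every set $S$ of sensors [9], [10],

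$$I(X;U_S)\le\frac M2\log\Big(1+\sum_{j\in S}\frac{1-e^{-2r_j}}{\sigma_j^2}\Big).\tag{1}$$

Now let $X$ be a codeword of an i.i.d. standard Gaussian codebook, and let each relay $j\in\mathcal O$ send $MR_j$ nats. Relay functions that do not depend on the codebook achieve every rate below [11]

$$C_{\rm obl}(\mathcal O)=\sup_{r\ge0}\min_{S\subseteq\mathcal O}\Big[\sum_{j\in\mathcal O\setminus S}(R_j-r_j)+\frac12\log\Big(1+\sum_{j\in S}\frac{1-e^{-2r_j}}{\sigma_j^2}\Big)\Big].\tag{2}$$

### C. Two concentration facts

A standard Gaussian vector conditioned on a convex set satisfies the Gaussian logarithmic Sobolev inequality. If $F$ is $L$-Lipschitz on that set, Herbst's argument [23] gives, for $\lambda\ge0$,

$$\mathbb E e^{(1+\lambda)F}\le(\mathbb Ee^F)^{1+\lambda}e^{\lambda(1+\lambda)L^2/2}.\tag{3}$$

If $v\ne0$ and $v'$ are independent vectors in $\mathbb R^M$ and one of them is rotationally invariant, the usual bound on the area of a spherical cap gives

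$$\Pr(\|v-v'\|\le\beta\|v\|)\le\beta^{M-1}.\tag{4}$$

## III. Distributed Encoding of a Random Codeword

### A. Soft covering for all encoders

Let $Y_1,\dots,Y_J$ be conditionally independent given $X\sim P_X$. Encoders with finite ranges produce $U=(f_j(Y_j))_j$. Draw a codebook $\xi_1,\dots,\xi_B$ i.i.d. from $P_X$, and let $W$ be uniform on $\{1,\dots,B\}$. For a fixed codebook, let $\tilde U$ denote the encoder outputs when the input is $\tilde X=\xi_W$.

Classical soft covering [17], [18] compares $\tilde U$ with $U$ when the encoders are fixed before the codebook is drawn. We remove this restriction when no single channel can carry the index.

**Definition 1** *(Weak channel).* A channel $P_{Y|X}$ is $\eta$-*weak* if there is a channel $T$ with finite output alphabet $\mathcal Y$ such that

$$\log|\mathcal Y|\le B^{\eta/2},\qquad \sum_{y\in\mathcal Y}\sup_xT(y|x)\le B^{1-\eta},$$

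and some randomized function of the output of $T$ has a law within $e(x)$ of $P_{Y|X=x}$, where $\mathbb Ee(X)\le B^{-\eta}$.

**Theorem 2** *(Uniform soft covering).* Fix $\eta\in(0,1)$ and $C>0$. Suppose that all $J$ channels are $\eta$-weak and $B$ is large. With probability at least $1-e^{-\sqrt B}$ over the codebook, all encoders simultaneously satisfy

$$\|P_{\tilde U}-P_U\|\le\Pr\big(i(X;U)>(1-\eta)\log B\big)+B^{-\eta/40},\tag{5}$$

$$I(W;\tilde U)\le I(X;U)+o(\log B).\tag{6}$$

On the same event, every $f_j$ with at most $B^C$ values satisfies

$$H(\tilde U_j|W)=H(U_j|X)+o(\log B).\tag{7}$$

The error terms depend only on $B,J,\eta,C$.

**Sketch of proof.** There are too many encoders for a direct union bound. We simulate each channel $x\mapsto U_j$ by rejection sampling, as in [19], and replace each acceptance test by an empirical average, following Maurey [20]. A test with threshold $\tau$ needs about $1/\tau$ samples, and $1/\tau$ is integrable up to a logarithm. Every encoder thus becomes a mixture of partitions described by far fewer than $B$ bits, and a union bound over those partitions succeeds. Appendix A gives the details. $\square$

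The observations together may determine $W$, so (5) does not follow by data processing from soft covering of $(Y_1,\dots,Y_J)$.

**Lemma 3** *(Gaussian channels).* Let $X\sim\mathcal N(0,I_M)$ and $Y=\vartheta X+Z$, with $\vartheta$ bounded and $M=B^{o(1)}$. If $\frac M2\log(1+\vartheta^2)\le(1-\eta)\log B$, then the channel is $\eta^2/40$-weak for large $B$.

The proof is in Appendix B.

### B. Rate region with a common sensing matrix

Suppose that all sensors use the same matrix, as in [1], and that $x$ has a single entry equal to one, at a uniform position $W$. Sensor $j$ observes $\Phi x+\sigma_jZ_j$, where $\Phi$ is $M\times N$ with i.i.d. standard Gaussian entries. It sends at most $MR_j$ nats, where $R_j\in[0,\infty]$, and all terminals know $\Phi$.

This is the Gaussian diamond channel with digital relay links and a random codebook. The case $J=2$, $R_2=\infty$ is the primitive relay channel.

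**Theorem 4** *(Common matrix: rate region).* Let $(\log N)/M\to R_0>0$. Put $C_j=\frac12\log(1+\sigma_j^{-2})$ and assume $C_j\ne R_0$ for all $j$. Let $\mathcal O=\{j:C_j<R_0\}$ and

$$R_{\max}=\sum_{j\notin\mathcal O}R_j+C_{\rm obl}(\mathcal O).$$

If $R_0<R_{\max}$, then $W$ can be recovered with vanishing error probability. If $R_0>R_{\max}$, no encoders and decoder achieve this.

**Sketch of proof.** Equations (6) and (7) transfer the Gaussian inequality (1) to the realized codebook. The rest is Fano's inequality, as shown in Appendix B. $\square$

A relay that cannot decode can still form a list of candidate codewords and design its quantizer around the codebook. Theorem 4 shows that no such processing increases the rate. It is a statement about the i.i.d. ensemble and does not bound structured codebooks.

## IV. Rate–Distortion Function of Distributed Compressed Sensing

### A. System model

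**Definition 5** *(Source and measurements).* The vector $x\in\mathbb R^N$ has $K$ nonzero entries at uniformly random positions. Their values are independent copies of $A/\sqrt K$, where $\mathbb EA^2=1$ and $A^2$ has a positive density on $(0,\infty)$. Sensor $j$ observes

$$y_j=\Phi_jx+\sigma_jZ_j,\qquad\sigma_j>0.$$

The matrices $\Phi_j\in\mathbb R^{M_j\times N}$ are independent, with i.i.d. standard Gaussian entries and columns $\phi_{j,i}$. We write $\Phi=(\Phi_j)_j$ and $n=K\log N$. In the *large system regime*,

$$K\to\infty,\qquad \frac{\log K}{\log N}\to0,\qquad\frac{M_j}{n}\to\mu_j\in(0,\infty).$$

By rotational invariance, sparsity in any fixed orthonormal basis gives the same problem.

**Definition 6** *(Code).* A code of sum rate $R$ consists of encoders $U_j=f_j(y_j,\Phi)\in\mathcal U_j$, with $\sum_j\log|\mathcal U_j|\le Rn$, and a decoder $\hat x(U,\Phi)$. The infimum of $\mathbb E\|x-\hat x\|^2$ over these codes is $D_N(R)$.

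### B. Distribution of the quantized measurements

The next theorem allows each sensor to have its own amplitudes, possibly zero. It therefore covers signals made of common and innovation components, as in [1], [2].

**Theorem 7** *(DCS: operational Gaussianity).* In the large system regime, let $W_1,\dots,W_{K'}$ be uniformly random distinct positions, where $K'\le K$. For deterministic amplitudes $\theta_{jk}$, put

$$y_j=\sum_k\theta_{jk}\phi_{j,W_k}+\sigma_jZ_j,\qquad t_{jk}=\sigma_j^2+\sum_{l>k}\theta_{jl}^2,\qquad s_{jk}=\frac{M_j\theta_{jk}^2}{2t_{jk}\log N}.$$

Fix $\eta>0$ and $r_1,\dots,r_J\ge0$. Suppose that, for every $k$,

$$\max_js_{jk}\le1-\eta,\qquad\sum_js_{jk}(1-e^{-2r_j})\le1-\eta.\tag{8}$$

Let $f_j(\cdot,\Phi)$ take at most $2e^{M_jr_j}$ values, and let $Q_\Phi$ be the law of $(f_j(\sqrt{t_{j0}}Z_j,\Phi))_j$ given $\Phi$. Then, uniformly over such amplitudes and encoders:

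1. $\mathbb E\|P_{U|\Phi}-Q_\Phi\|\to0$.
2. Any list of at most $4K^2$ positions computed from $(U,\Phi)$ contains no $W_k$, w.h.p.

**Sketch of proof.** We replace the active columns by fresh Gaussian vectors one at a time, starting with the last. Each replaced column adds to the noise that hides the next one. The first condition in (8) makes Theorem 2 applicable at each step, and the second makes the right side of (5) negligible. Appendix C contains the argument. $\square$

### C. Rate–distortion function of the reconstruction

For a level $a\ge0$, define

$$p(a)=\Pr(A^2>a),\qquad d(a)=\mathbb E[A^2\mathbf 1\{A^2\le a\}],\qquad s_j(a)=\frac{\mu_ja}{2(\sigma_j^2+d(a))}.$$

Listing the positions of the coefficients above level $a$ takes rate $p(a)$, and discarding the others causes distortion $d(a)$. The equation $s_j(a)=1$ is the successive decoding threshold of sensor $j$, familiar from sparse superposition codes [22].

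Set $c(a)=0$ if $\max_js_j(a)\ge1$. Otherwise set

$$c(a)=\inf\Big\{\sum_j\mu_jr_j:\ r_j\ge0,\ \sum_js_j(a)(1-e^{-2r_j})\ge1\Big\},\tag{9}$$

with $\inf\emptyset=\infty$.

**Theorem 8** *(DCS: RD function).* Suppose that every $s_j$ is strictly increasing. In the large system regime, for every $R>0$,

$$\lim D_N(R)=d(a_R),\qquad a_R=\inf\{a:\ p(a)+c(a)\le R\}.\tag{10}$$

Moreover, for every $\varepsilon>0$, every sequence of codes of sum rate $R$ has $\|x-\hat x\|^2\ge d(a_R)-\varepsilon$ w.h.p.

**Sketch of proof.** Reveal the coefficients above some level and measure the uncertainty that remains in each message. If it is small, Theorem 7 shows that no weaker coefficient is recovered. It also shows that the messages are conditionally independent, so their uncertainties add and are all paid for in the sum rate. Raising the level until (8) fails produces (9). The matching code quantizes the measurements, bins the indices, and decodes the signal and the indices jointly. The two directions are proved in Appendices D and E. $\square$

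For Gaussian $A$ we have $d'(a)=\sqrt{a/2\pi}\,e^{-a/2}$, and $s_j'(a)>0$ exactly when $\sigma_j^2>ad'(a)-d(a)$. The right side is largest at $a=1$, where it equals $0.0432\ldots$ Hence Theorem 8 applies whenever $\sigma_j^{-2}\le23$, that is, up to 13.6 dB, for all $J$, $\mu_j$ and $R$.

If all $s_j(a)<1$, the constraint in (9) forces $\sum_jr_j\ge\frac12$. Thus $c$ jumps by at least $\min_j\mu_j/2$ at the threshold of the best sensor. The distortion is constant over the corresponding interval of rates.

## V. Numerical Results

For identical sensors and $1/J<s(a)<1$, convexity gives

$$c(a)=-\frac{J\mu}{2}\log\Big(1-\frac1{Js(a)}\Big).$$

The table evaluates (10) for Gaussian amplitudes with $J=2$, $\mu=2$ and $\sigma^2=1$.

| Level $a$ | Distortion | Rate, joint encoder | Sum rate, separate encoders |
|---|---|---|---|
| 2 | 0.428 | 0.16 | 0.16 |
| 1.262 | 0.262 | 0.26 | 0.26 to 1.65 (plateau) |
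| 1 | 0.199 | 0.32 | 2.15 |
| 0.8 | 0.151 | 0.37 | 2.91 |
| $\downarrow 0.546$ | 0.091 | 0.46 | $\to\infty$ |

A joint encoder is a single sensor with $\mu=4$, so its rate is $p(a)$ by the same theorem. The term $c(a)$ is therefore the exact price of separate encoding. In this example the sum rate must grow more than sixfold before the second sensor reduces the distortion at all.

## VI. Conclusions

In the regime studied here, the Gaussian model of [1] is exact, even against encoders that know the matrices, for the part of the signal that satisfies (8). Combining this fact with the cost of the recovered positions gives the RD function.

We have not treated sparsity proportional to $N$, which is the scaling of [1]. Three other cases also remain open: non-monotone $s_j$, a common matrix with $K>1$, and reconstruction of the innovation components.

## Appendix A: Proof of Theorem 2

Put $\ell=\log B$, $\varepsilon=B^{-\eta/20}$ and $m=\lceil\varepsilon^{-3}\rceil$. Steps 1 and 2 are performed independently for each sensor, and we omit its index there.

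**Step 1: rejection sampling.** Let $\bar T(y)=\sup_xT(y|x)$, discarding symbols for which it vanishes. Put $\kappa=\sum_y\bar T(y)\in[1,B^{1-\eta}]$ and $w(x,y)=T(y|x)/\bar T(y)\in[0,1]$.

Let $G(u|y)$ be the randomized function of Definition 1 followed by $f$. Let $g(\cdot|x)$ be the law of $f(Y)$ given $X=x$, and let $g'(u|x)=\sum_yT(y|x)G(u|y)$. Then $\|g(\cdot|x)-g'(\cdot|x)\|\le e(x)$.

Consider the joint law $\alpha(y,u)=\bar T(y)G(u|y)/\kappa$, with marginal $q(u)$, and define

$$\rho_u(x)=\sum_y\alpha(y|u)w(x,y)=\frac{g'(u|x)}{\kappa q(u)}.$$

Draw $L=\lceil\kappa\ell\rceil$ independent trials $(u_h,\tau_h)\sim q\otimes\mathrm{Unif}(0,1)$. Trial $h$ *accepts* $x$ if $\tau_h<\rho_{u_h}(x)$. This has probability $1/\kappa$, so some trial accepts $x$ except with probability at most $1/B$. For the first accepting trial, $u_h$ has law $g'(\cdot|x)$, and given $u_h$,

$$\kappa q(u_h)\tau_h\ \text{ is uniform on }\ (0,g'(u_h|x)).\tag{11}$$

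**Step 2: a short description.** If $\tau_h\ge B^{-2}$, draw a block of $\lceil m/\tau_h\rceil$ independent symbols from $\alpha(\cdot|u_h)$. Otherwise let the block be empty. Say that the block accepts $x$ if the sum of $w(x,y)$ over its symbols exceeds $m$.

Fix $x,u_h$ and $\tau=\tau_h\ge B^{-2}$, and write $\rho=\rho_{u_h}(x)$. The sum has mean between $m\rho/\tau$ and $(m+1)\rho/\tau$, and its variance is at most its mean. By Chebyshev's inequality, the block and the trial disagree with probability at most

- $\varepsilon$, if $\tau<(1-2\varepsilon)\rho$;
- $2\varepsilon\rho/\tau$, if $\tau>(1+2\varepsilon)\rho$.

The remaining values of $\tau$ have measure at most $4\varepsilon\rho$. Integrating over $\tau$ bounds the probability of disagreement by $\varepsilon\rho(5+4\ell)+B^{-2}$. Since $\mathbb E\rho=1/\kappa$, some block disagrees with its trial with probability $O(\varepsilon\ell^2)$.

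The expected total length of the blocks is $O(\kappa m\ell^2)$. If the length exceeds $\kappa\varepsilon^{-4}$, empty all the blocks. This also has probability $O(\varepsilon\ell^2)$.

Let $\pi_j(x)$ be the index of the first block of sensor $j$ that accepts $x$, or $0$ if there is none. For every $x$, it equals the first accepting trial except with probability $O(\varepsilon\ell^2)$. The function $\pi_j$ is determined by the blocks. It therefore lies in a class, *independent of the encoder*, whose cardinality has logarithm

$$O(\kappa\varepsilon^{-4}B^{\eta/2})=O(B^{1-3\eta/10}).$$

**Step 3: the good codebooks.** For $\pi=(\pi_1,\dots,\pi_J)$ in the product of these classes, call the level sets of $\pi$ *cells*. Let $\nu_\pi(x)$ be the $P_X$-measure of the cell containing $x$. A cell is *heavy* if its measure is at least $B^{-1+\eta/2}$. Consider, for all such $\pi$, the following $[0,1]$-valued functions:

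- the indicators of unions of heavy cells;
- the indicators of unions of level sets of one $\pi_j$;
- the function $\min\{-\log\nu_\pi,J\ell\}/(J\ell)$;
- the errors $e_j$.

There are $\exp O(B^{1-3\eta/10})$ of them. By Hoeffding's inequality, the means of one such function under $X$ and $\tilde X$ differ by more than $\varepsilon$ with probability at most $2\exp(-2B^{1-\eta/10})$. Thus all these means agree within $\varepsilon$, except with probability $e^{-\sqrt B}$.

Fix such a codebook and any encoders. Construct $\pi$ as above, independently of the input. Let $\hat u(x)$ be the tuple of labels $u_h$ selected by $\pi(x)$, with an arbitrary label for index $0$. By Steps 1 and 2,

$$\|P_{X,\hat u(X)}-P_{X,U}\|+\|P_{W,\hat u(\tilde X)}-P_{W,\tilde U}\|=O(\varepsilon\ell^2).\tag{12}$$

**Step 4: the size of a cell.** For a tuple $h=(h_1,\dots,h_J)$ of trials whose thresholds are all at least $B^{-2}$, put

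$$\beta(h)=\frac{P_U(u_{1,h_1},\dots,u_{J,h_J})}{\prod_j\kappa_jq_j(u_{j,h_j})\tau_{j,h_j}}.$$

Integrating over labels and thresholds gives $\mathbb E\sum_h\beta(h)\le\prod_j(2\ell L_j/\kappa_j)\le(4\ell^2)^J$. Hence $X$ falls in a cell $h$ of measure at most $\delta\beta(h)$ with probability at most $\delta(4\ell^2)^J$.

Under $g'_j(\cdot|x)$, the event $g'_j>2g_j$ has probability at most $2e_j(x)$. Together with (11), this shows that $\beta(\pi(X))\ge2^{-J}e^{-i(X;\hat u(X))}$ except with probability $O(\varepsilon\ell^2)$. Therefore

$$-\log\nu_\pi(X)\le i(X;\hat u(X))+\log(2^J/\delta)\tag{13}$$

except with probability $\delta(4\ell^2)^J+O(\varepsilon\ell^2)$.

**Step 5: proof of (5).** For each $\pi$, Step 3 gives

$$\|P_{\pi(X)}-P_{\pi(\tilde X)}\|\le\varepsilon+\Pr\big(\nu_\pi(X)<B^{-1+\eta/2}\big).$$

Average over the construction. By (13) with $\delta=\varepsilon$, a cell that is not heavy forces $i(X;\hat u(X))>(1-\eta)\ell$, outside an event of probability $O(\varepsilon\ell^{2J})$. Now (12) gives (5).

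**Step 6: proof of (6).** There are at most $B^J$ cells, so the numbers $\max\{P_X(\text{cell}),B^{-J}\}$ sum to at most two. For each $\pi$, Gibbs' inequality and Step 3 give

$$H(\pi(\tilde X))\le\mathbb E\min\{-\log\nu_\pi(X),J\ell\}+\varepsilon J\ell+\log2.$$

Average over the construction, and use (13) with $\delta=e^{-\sqrt\ell}$ together with (12). The average is at most $\mathbb E\,i(X;U)^++o(\ell)$, and $\mathbb E\,i(X;U)^+\le I(X;U)+1$.

The construction is independent of $W$, so this average bounds $I(W;\hat u(\tilde X))$. By (12), $\tilde U$ can be coupled to equal $\hat u(\tilde X)$ except with probability $O(\varepsilon\ell^2)$. Since $W$ takes $B$ values, $I(W;\tilde U)\le I(W;\hat u(\tilde X))+\log2+O(\varepsilon\ell^3)$.

**Step 7: proof of (7).** For sensor $j$, let $\psi(h)$ be $-\log(\kappa q(u_h)\tau_h)$ clipped to $[0,(C+1)\ell]$, and let $\psi(0)=0$. By (11) and the bound on the range, the mean of $\psi$ at the first trial accepting $x$ is $H(g'(\cdot|x))+O(1)$. Continuity of entropy then gives

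$$\mathbb E\psi(\pi_j(x))=H(U_j|X=x)+O(1+\ell e_j(x)).$$

By Step 3, the laws of $\pi_j(X)$ and $\pi_j(\tilde X)$ are within $\varepsilon$, and $e_j$ has mean $O(\varepsilon)$ under both inputs. Averaging the last display under each input proves (7). $\square$

## Appendix B: Proofs of Lemma 3 and Theorem 4

**Proof of Lemma 3.** Put $\varrho^2=\vartheta^2/(1+\vartheta^2)$, so that $M\varrho^2\le2\log B$. The centered information density has the law of $\varrho\langle Z_1,Z_2\rangle$. For $0\le\lambda\le\frac12$, its moment generating function is $(1-\lambda^2\varrho^2)^{-M/2}\le B^{2\lambda^2}$. Taking $\lambda=\eta/8$ gives

$$\Pr\big(i(X;Y)>(1-\eta/2)\log B\big)\le B^{-\eta^2/32}.$$

Let $T$ output an erasure on this event or if $\|Y\|_\infty>B$. Otherwise let it output the grid cube of side $1/B$ containing $Y$. For each cube, $T(\text{cube}|x)\le B^{1-\eta/2}\Pr(Y\in\text{cube})$. Thus $\sum_y\sup_xT(y|x)\le B^{1-\eta/2}+1$, and $\log|\mathcal Y|=B^{o(1)}$.

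Averaging a unit-variance Gaussian density over intervals of length $1/B$ changes it by at most $1/B$ in total variation. A uniform point of the reported cube therefore simulates $Y$ with error $e(x)\le\Pr(\text{erasure}|x)+M/B$. $\square$

**Proof of Theorem 4.** For achievability, split the columns evenly into $\prod_{j\notin\mathcal O}\lfloor e^{MR_j}\rfloor$ groups, or into singletons if this number exceeds $N$. The sensors outside $\mathcal O$ decode $W$ and together send its group. If $R_0<R_{\max}$, the group is either a singleton or an i.i.d. Gaussian codebook of rate below (2). The sensors in $\mathcal O$ use the oblivious scheme, for which they do not need to know the group.

For the converse we may assume $R_j<\infty$ outside $\mathcal O$. A sensor of infinite rate can be replaced by a sufficiently fine finite quantizer, with an arbitrarily small effect on the error probability.

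By Lemma 3, w.h.p. Theorem 2 holds with $B=N$ for every $S\subseteq\mathcal O$. Fix such a matrix, let $P_e$ be its error probability, and put $r_j=H(U_j|X)/M$. Fano's inequality and conditional independence give

$$(1-P_e)\log N-\log2\le M\sum_{j\notin\mathcal O}R_j+\sum_{j\in\mathcal O\setminus S}\big(MR_j-H(\tilde U_j|W)\big)+I(W;\tilde U_S).$$

Only sets $S$ that contain all sensors of infinite rate matter. Apply (7) to the second sum, and (6) followed by (1) to the last term. Minimizing over $S$ gives $(1-P_e)R_0\le R_{\max}+o(1)$. $\square$

## Appendix C: Proof of Theorem 7

**Lemma 9** *(Information about one column).* Let $X\sim\mathcal N(0,I_M)$ and $Y=\vartheta X+Z$, where $M\vartheta^2=2s\log N$, $s\le1$ and $M/\log N\to\infty$. Fix $r\ge0$ and $\zeta>0$. Uniformly over $s$ and over functions $f$ with at most $2e^{Mr}$ values,

$$\Pr\Big(i(X;f(Y))>\big(s(1-e^{-2r})+\zeta\big)\log N\Big)$$

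is negligible.

*Proof.* Fix a small $\delta>0$. Outside an event of negligible probability, $\|Y\|^2\le(1+\delta)M$ and $X$ lies in the ball $\mathbb B$ of radius $2\sqrt M$. For each value $u$, define

$$E_u=f^{-1}(u)\cap\{\|y\|^2\le(1+\delta)M\},\qquad g_u(z)=\Pr(z+Z\in E_u),\qquad q_u=\mathbb Eg_u(\vartheta X).$$

We ignore null sets $E_u$. Write $U=f(Y)$. The event $P_{U|X}(U|X)>2g_U(\vartheta X)$ has probability at most $2\Pr(\|Y\|^2>(1+\delta)M)$. Since $q_u\le P_U(u)$, it suffices to bound the upper tail of $\log(g_U(\vartheta X)/q_U)$ on the event $\{X\in\mathbb B,\ Y\in E_U\}$.

Let $z\in\vartheta\mathbb B$, so that $\|z\|=o(\sqrt M)$. Conditionally on $z+Z\in E_u$, the vector $Z$ has mean $v=\nabla\log g_u(z)$ and second moment $Mb$, where $b\le1+2\delta$. Its differential entropy is $\frac M2(\log2\pi+b)+\log g_u(z)$. The Gaussian maximum entropy bound gives

$$b-\|v\|^2/M\ge e^{b-1}g_u(z)^{2/M}\ge b\,g_u(z)^{2/M}.$$

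Consequently,

$$\|\nabla\log g_u(z)\|^2\le(1+2\delta)M\big(1-g_u(z)^{2/M}\big).\tag{14}$$

In particular, $\log g_u$ varies by $o(M)$ on $\vartheta\mathbb B$. The values with $g_u(0)<e^{-M(r+\delta)}$ therefore contribute probability at most $2e^{-\delta M+o(M)}$. For every other value, (14) shows that $x\mapsto\log g_u(\vartheta x)$ is $L$-Lipschitz on $\mathbb B$, where

$$L^2/2=s(1+2\delta)(1-e^{-2r-4\delta})\log N.$$

Markov's inequality and (3) give, for $0<\lambda\le1$,

$$\Pr\big(X\in\mathbb B,\ Y\in E_u,\ g_u(\vartheta X)>e^\tau q_u\big)\le2q_u\,e^{-\lambda\tau+\lambda(1+\lambda)L^2/2}.$$

Take $\tau=L^2/2+\delta\log N$ and $\lambda=\delta/4$. The sum over $u$ is at most $2N^{-\delta^2/8}$. Choosing $\delta$ small in terms of $\zeta$ proves the lemma. $\square$

We now prove the theorem. Generate the positions by drawing $K'$ disjoint random *sections* of $B=\lfloor N/K^4\rfloor$ indices and choosing $W_k$ uniformly in section $k$. Note that $\log B\sim\log N$. Condition on the sections.

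The columns of section $k$, stacked over the sensors, form an i.i.d. codebook for a standard Gaussian vector $X=(X_1,\dots,X_J)$. Consider the channels $Y_j=\theta_{jk}t_{jk}^{-1/2}X_j+Z_j$. By Lemma 3 and the first condition in (8), they are $\eta^2/40$-weak. Thus, w.h.p., Theorem 2 holds for all sections at once. Fix such a $\Phi$.

Let $P^{(k)}$ be the law of the encoder outputs when the inputs are

$$\sum_{l\le k}\theta_{jl}\phi_{j,W_l}+\sqrt{t_{jk}}\,Z_j,\qquad j=1,\dots,J.$$

Then $P^{(K')}$ is the true law given the sections, and $P^{(0)}=Q_\Phi$.

Condition on $W_1,\dots,W_{k-1}$ and absorb their contribution into the encoders. The laws $P^{(k)}$ and $P^{(k-1)}$ become the two laws compared in (5). The dependence of these encoders on $\Phi$ is harmless, because (5) holds for all encoders.

Under the Gaussian input the pairs $(X_j,U_j)$ are independent, so their information densities add. By Lemma 9 and the second condition in (8), their sum exceeds $(1-\eta/2)\log N$ with negligible probability. Hence $\|P^{(k)}-P^{(k-1)}\|$ is negligible, uniformly in $k$. Summing over $K'=N^{o(1)}$ steps and averaging over the sections proves the first assertion.

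The law $Q_\Phi$ does not depend on the sections. A list computed from a sample of $Q_\Phi$ therefore meets their union with probability at most $4K^2\cdot KB/N\le4/K$. The total variation bound was proved conditionally on the sections, so the second assertion follows. $\square$

## Appendix D: Proof of the Converse in Theorem 8

Fix $0<a<a_R$, so that $R<p(a)+c(a)$. Order the nonzero entries as $|\theta_1|\ge\dots\ge|\theta_K|$, with positions $W_k$. Since $\|x\|\to1$ in probability, we may project $\hat x$ onto the ball of radius two. The list $\mathcal L=\{i:|\hat x_i|\ge1/K\}$ then has at most $4K^2$ elements.

With $\Gamma=\{k:W_k\in\mathcal L\}$,

$$\|x-\hat x\|^2\ge\sum_{k\notin\Gamma}\theta_k^2-2\|x\|/\sqrt K.$$

It suffices to prove that $|\Gamma|\le(p(a)+o(1))K$ w.h.p. The error is then at least $d(a)-o(1)$ w.h.p., and we let $a\uparrow a_R$.

**Step 1: counting.** For a level $b$, let $m(b)=\#\{k:K\theta_k^2>b\}$ and $\Gamma_b=\Gamma\cap\{1,\dots,m(b)\}$. Let $P_b$ be the law of $U$ given $\Phi$, $\theta$ and $W_1,\dots,W_{m(b)}$. For every $\delta>0$, w.h.p.,

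$$|\Gamma_b|\log N-\log P_b(U)\le(R+\delta)n.\tag{15}$$

Indeed, the list associated with a fixed message $u$ contains $l$ of these positions with probability at most $2^K(4K^2/N)^l$. This event is determined by the conditioning variables. If (15) fails with $U=u$ and $|\Gamma_b|=l$, then $P_b(u)<N^le^{-(R+\delta)n}$. Summing over at most $e^{Rn}$ messages and over $l\le K$ bounds the failure probability by $e^{-\delta n+o(n)}$.

Taking $b=0$ settles the case $c(a)=0$. From now on, $\max_js_j(a)<1$.

**Step 2: choice of constants.** Fix $\bar r>R/\min_j\mu_j$. Choose $\delta>0$, with $\bar r/\delta$ an integer, such that $\max_js_j(a)\le1-\delta$ and, for all $r\in[0,\bar r]^J$,

$$\sum_js_j(a)\big(1-e^{-2(r_j+2\delta)}\big)>1-\delta\quad\Longrightarrow\quad\sum_j\mu_jr_j>R-p(a)+2\delta.\tag{16}$$

Such a $\delta$ exists. Otherwise compactness would give a vector feasible in (9) with cost at most $R-p(a)$.

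Take levels $0=b_0<\dots<b_I=a$. Given $\Phi$, $\theta$ and the first $m(b_i)$ positions, let $Q_{j,i}$ be the output law of encoder $j$ when its input is

$$\sum_{k\le m(b_i)}\theta_k\phi_{j,W_k}+\Big(\sigma_j^2+\sum_{k>m(b_i)}\theta_k^2\Big)^{1/2}Z_j.$$

Define

$$\iota_{j,i}=\min\{\bar r,\,-M_j^{-1}\log Q_{j,i}(U_j)\}.$$

If the levels are sufficiently close, then w.h.p.

$$\iota_{j,i+1}\le\iota_{j,i}+\delta\qquad\text{for all }i,j.\tag{17}$$

To see this, let $\gamma=\mathcal N(z,tI_M)$ and $\gamma'=\mathcal N(z',t'I_M)$, with $t'\ge t$. For $q>1$, Hölder's inequality and the formula for the Gaussian Rényi divergence give, for every set $E$,

$$-\log\gamma'(E)\le-\frac q{q-1}\log\gamma(E)+\frac{q\|z-z'\|^2}{2t'}+\frac M2\log\frac{t'}t.$$

For consecutive levels, both $\|z-z'\|^2/M$ and $t'-t$ converge in probability to $d(b_{i+1})-d(b_i)$. First choose $q$ with $\bar r/(q-1)<\delta/2$, and then make these increments small. This proves (17).

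**Step 3: quiet levels.** Let $r_{j,i}$ be $\iota_{j,i}$ rounded up to a multiple of $\delta$. Call level $i$ *quiet* if

$$\sum_js_j(b_i)(1-e^{-2r_{j,i}})\le1-\delta.$$

We claim that, w.h.p., every quiet level satisfies

$$\Gamma=\Gamma_{b_i},\qquad P_{b_i}(U)\le2\prod_jQ_{j,i}(U_j).\tag{18}$$

There are finitely many levels and rounded vectors, so fix a level $i$ and a vector $r$ that makes it quiet. Condition on $\theta$ and on the first $m(b_i)$ positions and their columns.

If $r_j<\bar r$, merge all outputs with $Q_{j,i}(u)<e^{-M_jr_j}$ into one new symbol. If $r_j=\bar r$, leave the encoder unchanged. In either case it has at most $2e^{M_jr_j}$ values. On the event $(r_{j,i})_j=r$, none of the actual outputs is merged.

Apply Theorem 7 to the modified encoders and the remaining coefficients. The function $b\mapsto\sum_{k>m(b)}\theta_k^2$ converges uniformly in probability to $d$. Hence, uniformly for $k>m(b_i)$,

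$$s_{jk}=s_j(K\theta_k^2)+o(1)\le s_j(b_i)+o(1).$$

Condition (8) thus holds w.h.p. with $\eta=\delta/2$. The second assertion of Theorem 7 gives $\Gamma=\Gamma_{b_i}$. The first gives the inequality in (18), because $P\{u:P(u)>2Q(u)\}\le2\|P-Q\|$ for any two laws.

**Step 4: conclusion.** If level $I$ is quiet, then $|\Gamma|\le m(a)=(p(a)+o(1))K$.

Otherwise, since level $0$ is quiet, some level $i$ is quiet while level $i+1$ is not. By (17) and monotonicity, $(\iota_{j,i})_j$ satisfies the premise of (16). Combining (15), (18) and (16) yields

$$|\Gamma|\log N\le(R+\delta)n-\sum_jM_j\iota_{j,i}+\log2\le(p(a)-\delta+o(1))n.\qquad\square$$

## Appendix E: Proof of Achievability in Theorem 8

Fix $a>a_R$, and write $p=p(a)$ and $d=d(a)$. By strict monotonicity, one of the following holds:

- some $s_j(a)>1$, and $p<R$;
- some $r\ge0$ satisfies $\sum_js_j(a)(1-e^{-2r_j})>1$ and $p+\sum_j\mu_jr_j<R$.

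We start with the second case and discard the sensors with $r_j=0$. Choose $0<w_j\le s_j(a)(1-e^{-2r_j})$ such that

$$\sum_jw_j>1,\qquad\sum_j(\mu_jr_j+w_jp)<R.$$

Put

$$\nu_j=\frac{\sigma_j^2+d}{e^{2r_j}-1},\qquad v_j=\sigma_j^2+d+\nu_j,\qquad\bar v_j=\sigma_j^2+1+\nu_j.$$

Fix a small $\varepsilon>0$, and then a much smaller $\delta>0$.

**Encoding.** Let $T_j=\frac{M_j}2\log(\bar v_j/\nu_j)+\delta M_j$. Draw $\lceil e^{T_j+\delta M_j}\rceil$ codewords from $\gamma_j=\mathcal N(0,\bar v_jI)$. Give each an independent uniform label from $\lceil e^{(\mu_jr_j+w_jp)n}\rceil$ values.

Sensor $j$ accepts each codeword with probability $\min\{1,e^{-T_j}\Lambda\}$, where $\Lambda$ is the likelihood ratio of $\mathcal N(y_j,\nu_jI)$ to $\gamma_j$ at that codeword. It sends the label of the first accepted codeword $V_j$.

Under $\mathcal N(y_j,\nu_jI)$, the law of large numbers gives $\log\Lambda<T_j$ w.h.p. Hence a codeword is accepted w.h.p. Up to $o(1)$ in total variation, $V_j$ equals $y_j$ plus independent $\mathcal N(0,\nu_jI)$ noise. Given $y_j$, $V_j$ and its index, every other codeword has a law bounded by $2\gamma_j$.

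**Decoding.** Let $\mathcal C$ consist of the vectors $x'$ with at most $pK$ nonzero entries, all in $\delta K^{-1/2}\mathbb Z$, and with $\|x'\|^2\le1-d+\delta$. Only $e^{O(K)}=e^{o(n)}$ of them are supported in any given set of $K$ positions. A codeword $V$ of sensor $j$ *fits* $x'$ if

$$\|V\|^2\ge M_j(\bar v_j-\delta),\qquad\|V-\Phi_jx'\|^2\le M_j(v_j+\delta).$$

A candidate *survives* if, at every sensor, some codeword with the received label fits it. The decoder outputs any survivor, or zero if there is none. The $\lfloor pK\rfloor$ largest entries of $x$, rounded toward zero, form a survivor w.h.p.

**Excluding bad candidates.** Write $x'=x'_{\rm in}+x'_{\rm out}$ for the parts on and off the support of $x$. Put $\Delta=\|x-x'_{\rm in}\|^2-d$. A union bound over the $e^{o(n)}$ possible vectors $x'_{\rm in}$ shows that, w.h.p., all of them satisfy

$$\|V_j-\Phi_jx'_{\rm in}\|^2\ge M_j(v_j+\Delta-\delta).$$

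Condition on $x$, the columns on its support, the observations and the selected codewords, and assume this event. Fix $x'$ with $\Delta\ge\varepsilon$. The vector $\Phi_jx'_{\rm out}$ is rotationally invariant. By (4), $V_j$ fits $x'$ with probability at most

$$\exp\Big(-\frac{\mu_jn}2\log(1+\Delta/v_j)+O(\delta n)\Big).$$

Also by (4), any other codeword fits $x'$ with probability at most $(v_j/\bar v_j)^{M_j/2}e^{O(\delta n)}$. Since $\frac12\log(v_j/\nu_j)=r_j$, some other codeword with the received label fits $x'$ with probability at most $e^{-w_jpn+O(\delta n)}$.

Define $a'\in(a,\infty]$ by $d(a')=\min\{1,d+\Delta\}$, and put $\lambda=p-p(a')$. Then $\lambda\le p$, and $\lambda$ is bounded below by a positive constant depending on $\varepsilon$. With $F$ the distribution function of $A^2$, monotonicity of $s_j$ gives

$$\frac{\mu_j}2\log\Big(1+\frac\Delta{v_j}\Big)\ge\int_a^{a'}s_j(b)\frac{\sigma_j^2+d(b)}{\sigma_j^2+d(b)+\nu_j}\,dF(b)\ge w_j\lambda.$$

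The tests at different sensors are conditionally independent. Thus $x'$ survives with probability at most $\exp(-\lambda n\sum_jw_j+O(\delta n))$.

By uniform convergence of the empirical energy profile, w.h.p. every such $x'_{\rm in}$ has at least $(p(a')-\delta)K$ nonzero entries. So $x'_{\rm out}$ has at most $(\lambda+\delta)K$ nonzero entries, and for each $x'_{\rm in}$ there are at most $e^{(\lambda+\delta)n+o(n)}$ choices of it. Since $\sum_jw_j>1$, a union bound shows that, for small $\delta$, w.h.p. every survivor has $\Delta<\varepsilon$.

**Distortion.** Since $x'_{\rm in}$ has at most $pK$ nonzero entries, $\langle x,x'_{\rm in}\rangle\le(\sqrt{1-d}+o(1))\|x'_{\rm in}\|$ w.h.p. The inequality $\Delta<\varepsilon$ therefore implies

$$\big(\sqrt{1-d}-\|x'_{\rm in}\|\big)^2\le\varepsilon+o(1).$$

The norm constraint on $\mathcal C$ then gives $\|x'_{\rm out}\|^2=O(\sqrt\varepsilon)$. Hence $\|x-x'\|^2\le d+O(\sqrt\varepsilon)$ w.h.p. The estimate is bounded and $\|x\|^2\to1$ in $L^1$, so the same bound holds in expectation. Fixing the randomness of the construction gives a deterministic code.

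In the first case, sensor $j$ runs the decoder itself, with $V_j=y_j$ as its only codeword, $\nu_j=0$ and $w_j=s_j(a)>1$. The same union bound applies. The sensor sends the survivor using $\log|\mathcal C|\le(p+o(1))n$ nats.

Letting $\varepsilon\to0$ and then $a\downarrow a_R$ completes the proof. $\square$
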